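\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}

\begin{document}

\title{A PATHWISE PROOF OF THE SUFFICIENT MAXIMUM PRINCIPLE FOR INFINITE HORIZON DELAY EQUATIONS UNDER AN INTEGRABILITY CONDITION}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textsf{Keywords: Sufficient maximum principle; Stochastic delay equation; Infinite horizon; Transversality; Jumps; Partial information.\newline\newline
2020 Mathematics Subject Classification:\newline
Primary 93E20; 34K50\newline
Secondary 60H10; 49K45}

\begin{abstract}
We derive the first sufficient maximum principle of Agram, Haadem, {\O}ksendal and Proske from one pathwise inequality. Jumps, partial information and both types of delay are allowed. To the stated hypotheses we add the absolute convergence of three integrals which the original proof uses without comment. Examples show that the statement printed in 2012 is false without an addition, and that none of the three integrals can be omitted. Under explicit integrability assumptions, the same computation gives their second sufficient principle.
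\end{abstract}

\section{Introduction}

A sufficient maximum principle certifies that a control is optimal once it maximises a concave Hamiltonian and satisfies a transversality condition. Here the state follows the delay equation
\begin{equation}\label{state}
\begin{cases}
dX(t)=b(t)\,dt+\sigma(t)\,dB(t)+\int_{\mathbb{R}_0}\theta(t,z)\,\tilde N(dt,dz); & t\in[0,\infty),\\
X(t)=X_0(t); & t\in[-\delta,0],\\
Y(t)=X(t-\delta),\quad A(t)=\int_0^{\delta}e^{-\rho s}X(t-s)\,ds; & t\in[0,\infty),
\end{cases}
\end{equation}
where $b(t)$ stands for $b(t,X(t),Y(t),A(t),u(t))$, and similarly for $\sigma$, $\theta$ and $f$. The control $u$ is chosen to maximise
\begin{equation}\label{J}
J(u)=E\left[\int_0^\infty f(t)\,dt\right].
\end{equation}

The concavity argument goes back to \cite{Man}, and \cite{FOS} gave it for jump diffusions. The duality between delayed and time-advanced equations is due to \cite{PY}. It was used for finite horizon control in \cite{CW} and \cite{OSZ}. For the infinite horizon, \cite{HOP} treated the case without delay, and \cite[Theorem 3.1]{AHOP} the problem above. That theorem is our subject, and all our references to it concern the version of June 2012. It was extended to forward-backward systems in \cite{AO} and to mean-field systems in \cite{AR}.

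The proofs in \cite{AHOP} and \cite{AO} expand $J(u)-J(\hat u)$ and the transversality term separately, transform the delay terms one by one, and then match the two expansions. In \cite{AHOP} this involves seven auxiliary integrals over $[0,\infty)$. We use the same elementary tools, but we cancel before we integrate. If $\hat p$ is the adjoint process, the product rule and concavity give at once
\[
d\big(\hat p\,(X-\hat X)\big)\le\big\{D+\hat H_u\,(u-\hat u)-(f-\hat f)\big\}\,dt+dM .
\]
Here $M$ is a local martingale, and $D$ has total mean zero because Lebesgue measure is translation invariant. The theorem follows by integrating this line and taking the expectation. Four of the seven integrals never appear, there is no second expansion to match, and one translation deals with both delays. The description of delays by a measure is borrowed from \cite{AR}. The use of Fatou's lemma for a local martingale bounded from below is a standard device in verification theorems.

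The theorem cannot be proved exactly as printed, because it has a deterministic linear counterexample (Example \ref{ex1}). The original proof takes for granted that its seven integrals converge. We assume absolute convergence for three of them, in condition (v) below, and show that the theorem fails if any one of the three is left out. We do not need the square integrability of the derivatives of $f,b,\sigma,\theta$ required in \cite[(2.3), (3.2)]{AHOP}.

The plan is as follows. Section 2 fixes the setting. Section 3 proves the first sufficient principle and then applies the same computation to the second. Section 4 contains the counterexamples.

\section{Formulation of the problem}

We work on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),P)$ with the usual conditions. It carries a Brownian motion $B$ and an independent compensated Poisson random measure $\tilde N(dt,dz)=N(dt,dz)-\nu(dz)dt$. The constants $\delta,\rho>0$ and the initial path $X_0$ are fixed, and the controller observes a subfiltration $\mathcal E_t\subset\mathcal F_t$.

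The set $\mathcal U\subset\mathbb R$ of control values is an interval, as concavity in $u$ presupposes. The coefficients $b,\sigma,\theta,f$ may be random. They are jointly measurable, adapted, and $C^1$ in $(x,y,a,u)\in\mathbb R^3\times\mathcal U$.

Let $\mathcal A_{\mathcal E}$ be any given family of measurable, $\mathcal E_t$-adapted, $\mathcal U$-valued controls for which \eqref{state} has a c\`adl\`ag adapted solution and
\begin{equation}\label{fint}
E\left[\int_0^\infty|f(t)|\,dt\right]<\infty .
\end{equation}
A control is optimal if it maximises \eqref{J} over $\mathcal A_{\mathcal E}$.

Equations have their usual meaning. On bounded time intervals, drifts are a.s.\ integrable, and the integrands of $dB$ and $\tilde N$ are a.s.\ square integrable for $dt$ and $\nu(dz)dt$ respectively. These integrands are taken predictable, with left limits understood. A conditional expectation $E[\xi\mid\mathcal G]$ that occurs in a hypothesis is supposed to exist, in the sense that $E[|\xi|\mid\mathcal G]<\infty$ a.s.

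\section{Sufficient maximum principles}

\subsection{The Hamiltonian and the adjoint equation}

Put
\[
H(t,x,y,a,u,p,q,r)=f+bp+\sigma q+\int_{\mathbb R_0}\theta(z)r(z)\,\nu(dz),
\]
with the coefficients evaluated at $(t,x,y,a,u)$. As in \cite{AHOP}, $H$ is taken to be finite and differentiable in $(x,y,a,u)$.

Fix $\hat u\in\mathcal A_{\mathcal E}$, with state $(\hat X,\hat Y,\hat A)$. Its adjoint processes $(\hat p,\hat q,\hat r)$ are adapted and solve
\begin{align}
d\hat p(t)&=E[\hat\mu(t)\mid\mathcal F_t]\,dt+\hat q(t)\,dB(t)+\int_{\mathbb R_0}\hat r(t,z)\,\tilde N(dt,dz),\label{adj}\\
\hat\mu(t)&=-\hat H_x(t)-\hat H_y(t+\delta)-\int_0^\delta e^{-\rho s}\hat H_a(t+s)\,ds.\label{mu}
\end{align}
From now on the last three arguments of $H$ are $(\hat p(t),\hat q(t),\hat r(t,\cdot))$, and we omit them. Subscripts denote partial derivatives, and a hat means evaluation along $\hat u$.

For another control $u$ we write $\Delta X=X-\hat X$, $\Delta f=f-\hat f$, $\Delta H=H-\hat H$, and so on. The symbol $\Delta$ never denotes a jump. Finally, $\|\cdot\|$ is the norm of $L^2(\nu)$.

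\subsection{The first principle}

\begin{theorem}\label{main}
Let $\hat u\in\mathcal A_{\mathcal E}$ and let $(\hat p,\hat q,\hat r)$ solve \eqref{adj}--\eqref{mu}. Assume the following, for every $u\in\mathcal A_{\mathcal E}$.
\begin{enumerate}
\item[(i)] $E\big[\limsup_{t\to\infty}\hat p(t)\Delta X(t)\big]\ge0$.
\item[(ii)] For each $t$, the map $(x,y,a,v)\mapsto H(t,x,y,a,v)$ is a.s.\ concave.
\item[(iii)] $\displaystyle E\int_0^\infty\big\{\hat p^2(\sigma^2+\|\theta\|^2)+X^2(\hat q^2+\|\hat r\|^2)\big\}\,dt<\infty$.
\item[(iv)] For each $t$ and each $v\in\mathcal U$,
\[
E[H(t,\hat X(t),\hat Y(t),\hat A(t),v)\mid\mathcal E_t]\le E[\hat H(t)\mid\mathcal E_t]\quad\text{a.s.}
\]
\item[(v)] $\displaystyle E\int_0^\infty\Big\{|\hat H_y\Delta Y|+|\hat H_a|\int_0^\delta|\Delta X(t-s)|\,ds+|\hat H_u\Delta u|\Big\}\,dt<\infty$.
\end{enumerate}
Then $\hat u$ is optimal.
\end{theorem}

Conditions (i)--(iv) are those of \cite[Theorem 3.1]{AHOP}. We have restored the square on $\hat r$ that is missing in their (3.5), and we read the maximum as one over control values, as in their (3.17). Condition (v) is the addition discussed in the introduction.

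\medskip
\begin{proof}
Fix $u\in\mathcal A_{\mathcal E}$ and put $Z=\hat p\,\Delta X$, so that $Z(0)=0$. The product rule, followed by the tangent inequality for the concave function $H$, gives
\begin{equation}\label{key}
dZ=\big\{\Delta H-\Delta f+\Delta X\,E[\hat\mu\mid\mathcal F_t]\big\}\,dt+dM\le G\,dt+dM,
\end{equation}
where
\[
G=D+\hat H_u\Delta u-\Delta f,\qquad
D=\hat H_y\Delta Y+\hat H_a\Delta A+\Delta X\,E[\hat\mu+\hat H_x\mid\mathcal F_t].
\]
Here $M=M_1+M_2$ is the local martingale, starting at $0$, with
\begin{align*}
dM_1&=(\hat p\,\Delta\sigma+\hat q\,\Delta X)\,dB+\int_{\mathbb R_0}(\hat p\,\Delta\theta+\hat r\,\Delta X)\,\tilde N(dt,dz),\\
dM_2&=\int_{\mathbb R_0}\hat r\,\Delta\theta\,\tilde N(dt,dz).
\end{align*}

\textbf{Step 1: The delay term.} Let $m$ be the measure $e^{-\rho s}ds$ on $[0,\delta)$ plus a unit mass at $\delta$. Put $w(t,s)=\hat H_a(t)\Delta X(t-s)$ for $s<\delta$, and $w(t,\delta)=\hat H_y(t)\Delta X(t-\delta)$. By \eqref{mu},
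\[
D(t)=\int w(t,s)\,m(ds)-E\left[\int w(t+s,s)\,m(ds)\,\Big|\,\mathcal F_t\right].
\]
The function $w$ is $P\times dt\times m$-integrable by (v), and it vanishes for $t\le s$. Its integral over $t\ge0$ is therefore unchanged by the translation $t\mapsto t+s$. So $D$ is integrable and $E\int_0^\infty D\,dt=0$.

\textbf{Step 2: The control term.} Fix $t$ and let $h(v)=H(t,\hat X(t),\hat Y(t),\hat A(t),v)$. On the event $\{\Delta u(t)\neq0\}\in\mathcal E_t$, choose $\mathcal E_t$-measurable $\varepsilon_n\in(2^{-n-1},2^{-n})$ such that $v_n=\hat u(t)+\varepsilon_n\Delta u(t)$ is rational. As $v_n$ takes countably many values, (iv) shows that $(h(v_n)-h(\hat u(t)))/\varepsilon_n$ has nonpositive conditional mean given $\mathcal E_t$. By (ii) these quotients increase to $\hat H_u(t)\Delta u(t)$. Monotone convergence gives
\begin{equation}\label{foc}
E[\hat H_u(t)\Delta u(t)\mid\mathcal E_t]\le0 .
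\end{equation}
Together with Step 1, (v) and \eqref{fint}, this shows that $G$ is integrable and $E\int_0^\infty G\,dt\le J(\hat u)-J(u)$.

\textbf{Step 3: Integration.} By Lemma \ref{mart} below, $M(\infty)$ exists and has nonpositive mean. Integrating \eqref{key} along each path and using (i), we obtain
\[
0\le E\Big[\limsup_{t\to\infty}Z(t)\Big]\le E\left[\int_0^\infty G\,dt+M(\infty)\right]\le J(\hat u)-J(u).
\]
Thus $\hat u$ is optimal.
\end{proof}

It remains to justify the statement about $M$. By (iii), applied to $u$ and $\hat u$, the martingale $M_1$ is bounded in $L^2$. If there are no jumps, or more generally if
\begin{equation}\label{jump}
E\int_0^\infty\!\!\int_{\mathbb R_0}|\hat r\,\Delta\theta|\,\nu(dz)\,dt<\infty,
\end{equation}
then $M_2$ has integrable variation, and $E[M(\infty)]=0$ is immediate. The integral of $\hat r\,\Delta\theta$ is one of the seven taken for granted in \cite{AHOP}. The only purpose of the lemma is to avoid assuming \eqref{jump}.

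\begin{lemma}\label{mart}
In the proof above, $M(t)$ converges a.s.\ to an integrable limit $M(\infty)$, and $E[M(\infty)]\le0$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $M_2$ has finite variation on bounded intervals. Where $Z(t-)\le-1$ we have
\[
|\hat r\,\Delta\theta|\le|\hat p(t-)\Delta\theta|\cdot|\hat r\,\Delta X(t-)|,
\]
and the right side is $P\times dt\times\nu$-integrable by (iii). So the pathwise integral $\int1_{\{Z(t-)\le-1\}}\,dM_2$ has integrable variation. Let $K$ be its sum with $M_1$. By Doob's inequality, $C=\int_0^\infty|G|\,dt+2\sup_t|K(t)|$ is integrable. By (i), so is the negative part $L^-$ of $L=\limsup_{t\to\infty}Z(t)$.

Suppose that $Z(s)<-1$, and let $\tau=\inf\{t>s:Z(t)\ge-1\}$. Between $s$ and $\tau$ the processes $M$ and $K$ have the same increments, so \eqref{key} gives $Z(t)\le Z(s)+C$ for all finite $t\in[s,\tau]$. Take $t=\tau$ if $\tau<\infty$, and let $t\to\infty$ otherwise. In both cases $Z(s)\ge-1-L^--C$, and this bound is trivial when $Z(s)\ge-1$.

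By \eqref{key} again, $M\ge-1-L^--2C$. A local martingale that starts at $0$ and is bounded below by an integrable variable is a supermartingale and converges a.s. By Fatou's lemma its limit is integrable with nonpositive mean.
\end{proof}

\begin{remark}\rm
(a) Condition (v) holds whenever $\Delta X$, $\Delta u$, $\hat H_y$, $\hat H_a$ and $\hat H_u$ belong to $L^2(P\times dt)$.

(b) If $\mathcal E_t=\mathcal F_t$, then \eqref{foc} says that $\hat H_u\Delta u\le0$. This term may then be deleted from both $G$ and (v).

(c) Condition (i) may be replaced by $\limsup_{T\to\infty}E[Z(T)]\ge0$, a condition of the type used in \cite{AO}. Indeed, when $E[Z(T)^-]<\infty$, the proof of Lemma \ref{mart} applies to the processes stopped at $T$. It gives $E[Z(T)]\le E\int_0^TG\,dt$, and the right side tends to $E\int_0^\infty G\,dt$.
\end{remark}

\subsection{The second principle}

Theorem 3.3 of \cite{AHOP} follows \cite{OS} in replacing \eqref{adj} by three equations without time advance. There the letters $y$ and $a$ exchange their roles, whereas we keep the notation of \eqref{state}. Put $\mathcal H=H+(x-\rho a-e^{-\rho\delta}y)\,p_2$ and consider
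\begin{equation}\label{adj2}
\begin{aligned}
d\hat p&=-\hat{\mathcal H}_x\,dt+\hat q\,dB+\int_{\mathbb R_0}\hat r\,\tilde N(dt,dz),\\
dp_2&=-\hat{\mathcal H}_a\,dt+q_2\,dB,\qquad dp_3=-\hat{\mathcal H}_y\,dt .
\end{aligned}
\end{equation}
Integrability is left implicit in that theorem, so we state the conditions that we use.

\begin{theorem}
Let $\hat u\in\mathcal A_{\mathcal E}$, and let \eqref{adj2} have an adapted solution with $p_3=0$. For every $u\in\mathcal A_{\mathcal E}$, assume (ii)--(iv), \eqref{jump}, and
\[
E\int_0^\infty\big\{(q_2\Delta A)^2+|\hat H_u\Delta u|\big\}\,dt<\infty,\qquad
E\Big[\limsup_{t\to\infty}\,(\hat p\,\Delta X+p_2\Delta A)(t)\Big]\ge0 .
\]
Then $\hat u$ is optimal.
\end{theorem}

\begin{proof}
We have $dA=(X-\rho A-e^{-\rho\delta}Y)\,dt$. Moreover $\mathcal H$ is concave, and $p_3=0$ forces $\hat{\mathcal H}_y=0$ a.e. Hence $Z=\hat p\,\Delta X+p_2\Delta A$ satisfies $Z(0)=0$ and
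\begin{align*}
dZ&=\{\Delta\mathcal H-\hat{\mathcal H}_x\Delta X-\hat{\mathcal H}_a\Delta A-\Delta f\}\,dt+dM+q_2\Delta A\,dB\\
&\le\{\hat H_u\Delta u-\Delta f\}\,dt+dM+q_2\Delta A\,dB .
\end{align*}
The martingale terms are uniformly integrable. Integrating and using \eqref{foc}, we get $0\le E[\limsup_{t\to\infty}Z(t)]\le J(\hat u)-J(u)$.
\end{proof}

\section{The integrability condition cannot be dropped}

In the examples below, $\mathcal U=[0,1]$, $\mathcal E_t$ is trivial, $X_0=0$, $\sigma=\theta=0$, $\hat q=\hat r=0$ and $\hat u=0$. Conditions \eqref{fint} and (i)--(iv) hold. The derivatives of $b$ and $f$ in $(x,y,a,u)$ are square integrable, as \cite{AHOP} requires. In each case two of the three terms in (v) vanish, and $\hat u$ is not optimal.

\begin{example}[The two delay terms]\label{ex1}\rm
Admit all measurable functions $u:[0,\infty)\to[0,1]$. Let $c(t)=1/(1+t)$ and
\[
b=c(t)(x+u),\qquad f=c(t+\delta)\,x-c(t)\,y .
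\]
For $\hat p=0$ we have $H=f$ and $\hat\mu=0$, so \eqref{adj} holds. Since $H$ is linear and independent of $u$, conditions (i)--(iv) are clear. Also $\hat H_a=\hat H_u=0$.

The state is $X(t)=(1+t)V(t)$, where $V(t)=\int_0^tc^2(s)u(s)\,ds\le1$. For $s\in[0,\delta]$, the function $W_s(t)=c(t+s)X(t)$ vanishes on $[-s,0]$ and is nondecreasing with limit $V(\infty)$. Therefore $f(t)=W_\delta(t)-W_\delta(t-\delta)\ge0$, and
\[
J(u)=\lim_{T\to\infty}\int_{T-\delta}^TW_\delta(t)\,dt=\delta\,V(\infty).
\]
In particular $J(1)=\delta>0=J(\hat u)$. For $u=1$, formula (3.12) of \cite{AHOP} contains $\infty-\infty$.

For the moving average, keep $b$ and $\hat p$, and take
\[
f=x\int_0^\delta e^{-\rho s}c(t+s)\,ds-c(t)\,a .
\]
Again $\hat\mu=0$ and (i)--(iv) hold, and now $\hat H_y=\hat H_u=0$. We have $f(t)=\int_0^\delta e^{-\rho s}\{W_s(t)-W_s(t-s)\}\,ds\ge0$. Hence $J(u)=V(\infty)\int_0^\delta se^{-\rho s}\,ds$, and $J(1)>J(\hat u)$.
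\end{example}

\begin{example}[The control term]\rm
Let $\mathcal A_{\mathcal E}$ consist of the constant controls. Let $\eta$ be $\mathcal F_0$-measurable with $P(\eta=1)=P(\eta=-1)=\frac12$. Put $\varphi(t)=\sin\log(1+t)$ and
\[
b=(\eta\varphi'(t)-e^{-t})\,u,\qquad f=e^{-t}u .
\]
For $\hat p=1$ we have $H=\eta\varphi'(t)u$. This is linear, independent of the state, and of mean zero. So \eqref{adj} and (ii)--(iv) hold, and $\hat H_y=\hat H_a=0$. The process $\Delta X(t)=u\,(\eta\varphi(t)-1+e^{-t})$ has upper limit $0$, so (i) holds as well. Yet $J(u)=u$, and $\hat u=0$ is not optimal.
\end{example}

\end{document}
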